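# Approximate boundary controllability of a power-law degenerate Timoshenko beam with one infinite travel time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Timoshenko beam with constant inertia, shear stiffness $k_1x^{\mu_K}$ and bending stiffness $k_2x^{\mu_{EI}}$. Two Dirichlet, Robin or Neumann controls act at the non-degenerate end. An exponent $\ge2$ makes the corresponding travel time, $T_1$ or $T_2$, infinite, and for a string this excludes even approximate controllability. We show that the beam is approximately controllable in finite time if and only if at least one exponent is smaller than $2$. If exactly one is, the minimal time is $2\min\{T_1,T_2\}$, for all values of the physical constants. We also prove that the minimal time is $T_1+T_2$ when $1\le\mu_{EI}<\mu_K<2$, shear waves are everywhere the slower ones, and $1/(2-\mu_K)$ is not an integer. Along such beams the minimal time tends to infinity as $\mu_K\uparrow2$, although it is finite at $\mu_K=2$.

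## 1 Introduction

A Timoshenko beam carries shear waves and bending waves, and damage may slow down the two families at different rates. Following Leugering, Wang and Zhang [10], we model this by

$$
\begin{aligned}
&\rho w_{tt}-\big(K(w_x+\psi)\big)_x=0,\qquad I_\rho\psi_{tt}-(EI\psi_x)_x+K(w_x+\psi)=0 &&\text{in }(0,T)\times(0,\ell),\\
&w=0\ \text{ if }\mu_K<1,\qquad K(w_x+\psi)=0\ \text{ if }\mu_K\ge1 &&\text{at }x=0,\\
&\psi=0\ \text{ if }\mu_{EI}<1,\qquad EI\psi_x=0\ \text{ if }\mu_{EI}\ge1 &&\text{at }x=0.
\end{aligned}\tag{1.1}
$$

Here $\rho,I_\rho>0$ are constants and the stiffnesses are the prototypes of [10], with no upper bound on the exponents:

$$K(x)=k_1x^{\mu_K},\qquad EI(x)=k_2x^{\mu_{EI}},\qquad k_1,k_2>0,\quad\mu_K,\mu_{EI}\ge0.\tag{1.2}$$

At $x=\ell$ we apply Robin or Neumann controls,

$$K(w_x+\psi)+\gamma w=f_1,\qquad EI\psi_x+\delta\psi=f_2\qquad(\gamma,\delta\ge0),\tag{1.3}$$

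or Dirichlet controls,

$$w=f_1,\qquad\psi=f_2.\tag{1.4}$$

The velocities and travel times are

$$v_1=\sqrt{K/\rho},\qquad v_2=\sqrt{EI/I_\rho},\qquad T_j=\int_0^\ell\frac{dx}{v_j(x)}.$$

A travel time is infinite precisely when its exponent is at least $2$. We then call the stiffness *supercritical*.

The system is **approximately controllable** in time $T$ if the states reached with $f_1,f_2\in L^2(0,T)$ are dense in the state space. It is **approximately observable** in time $T$ if an uncontrolled solution is determined by its remaining boundary data on $(0,T)\times\{\ell\}$.

Exact controllability is established in [10] for $\mu_K,\mu_{EI}<2$ under a smallness condition, and the regime in which an exponent approaches $2$ is left open. For the string $u_{tt}=(x^\mu u_x)_x$ with $\mu\ge2$, even approximate observability fails in every time [1]. A beam, however, has two exponents. This raises the question studied here: *if only one family of waves reaches the damaged end, can it be used to observe and control the other?* We prove that it can. The minimal time $T_*$ of approximate controllability is the same for (1.3) and (1.4), and:

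1. $T_*<\infty$ if and only if $\min\{\mu_K,\mu_{EI}\}<2$.
2. If exactly one stiffness is supercritical, then $T_*=2\min\{T_1,T_2\}$.
3. If $1\le\mu_{EI}<\mu_K<2$, $v_1(\ell)<v_2(\ell)$ and $1/(2-\mu_K)\notin\mathbb N$, then $T_*=T_1+T_2$.

In particular, a stronger degeneracy can shorten the control time.

For non-degenerate hyperbolic systems, control times have been studied since Russell [13]. Hu and Olive [9] showed that the minimal time of exact controllability does not depend on the interior coupling. For a beam with distinct velocities it is $2\max\{T_1,T_2\}$. The sum $T_1+T_2$ occurs in [7, 9] when the boundary conditions mix the two families at leading order, which those in (1.1) do not.

The closest work on reachable sets is that of Belishev and his collaborators. Two-velocity systems, including the Timoshenko beam, have local solutions that propagate with the slow velocity only [3, 5], and approximate controllability of the Lamé system is obtained in [4] in the region filled by the slow waves. In case 2, the slow waves never fill the beam. For degenerate Euler–Bernoulli beams we refer to [6]. We know of no earlier finite-time controllability result for (1.1) with an infinite travel time.

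Our tools are classical: Frobenius and WKB series, the uniqueness theorems of Carlson and Blaschke (used as in the Müntz–Szász theorem), compactness of couplings between different velocities [9, 12], compactness–uniqueness [2], and the logarithmic regions of the Paley–Wiener theory of singular supports [8]. The main point is that, with one supercritical stiffness, the Frobenius recursion of the beam has positive coefficients. Its resonances, or its divergence, therefore cannot cancel.

Section 2 sets up the problem. Section 3 constructs special solutions of the stationary system. Sections 4 and 5 contain the observability and controllability results.

## 2 Assumptions and preliminaries

### 2.1 The coefficients and the weighted spaces

We assume (1.2) throughout and write $\alpha=\mu_K$, $\beta=\mu_{EI}$. Dividing $x$ and $w$ by $\sqrt{I_\rho/\rho}$, we may take $\rho=I_\rho=1$. This changes neither the exponents nor the travel times. Our two main cases are:

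**(H1)** exactly one of $\alpha,\beta$ is at least $2$;

**(H2)** $1\le\beta<\alpha<2$, $\ v_1(\ell)<v_2(\ell)$ and $1/(2-\alpha)\notin\mathbb N$.

Let $\mathcal H=L^2(0,\ell;\mathbb C^2)$, and let $(\cdot,\cdot)$ denote its *bilinear* pairing. Let $\mathcal V_j$ be the space of $u\in L^2(0,\ell)\cap H^1_{loc}(]0,\ell])$ with $v_ju'\in L^2$, and with $u(0)=0$ if the corresponding exponent is less than $1$. Functions vanishing near $0$ are dense in $\mathcal V_j$. (For exponents $\ge1$, truncate and use a logarithmic cut-off.) Put $\mathcal V=\mathcal V_1\times\mathcal V_2$ and $\mathcal V_0=\{Y\in\mathcal V:Y(\ell)=0\}$.

For $Y=(w,\psi)$ we write

$$S=K(w'+\psi),\qquad M=EI\psi',\qquad\mathcal PY=(-S',\,S-M'),\qquad NY=(S,M)(\ell).$$

The form $B(Y,\varphi)=\int_0^\ell[S(\varphi_1'+\varphi_2)+M\varphi_2']\,dx$ is closed on $\mathcal V$, since $K$ is bounded. By density,

$$B(Y,\varphi)=(\mathcal PY,\varphi)+NY\cdot\varphi(\ell)\qquad\text{if }Y,\varphi\in\mathcal V,\ \mathcal PY\in\mathcal H.\tag{2.1}$$

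Thus $\mathcal P$ is self-adjoint and nonnegative on the set of such $Y$ satisfying the homogeneous form of (1.3) or (1.4). We denote the Neumann realization, $NY=0$, by $A$.

### 2.2 Sideways estimates and well-posedness

If $y=(w,\psi)$ solves (1.1), then $Z=(v_1(w_x+\psi),w_t,v_2\psi_x,\psi_t)$ satisfies

$$
\begin{aligned}
\partial_tZ_1&=v_1\partial_xZ_2+v_1Z_4,&\partial_tZ_2&=\partial_x(v_1Z_1),\\
\partial_tZ_3&=v_2\partial_xZ_4,&\partial_tZ_4&=\partial_x(v_2Z_3)-v_1Z_1.
\end{aligned}\tag{2.2}
$$

Equivalently, $Z_x=\Lambda Z_t+\Lambda_0Z$, where $\Lambda$ is real symmetric with eigenvalues $\pm1/v_j$ and $\Lambda_0$ is bounded away from $x=0$. The energy method in the variable $x$ gives, for $x,x'\in[\eta,\ell]$ with $\eta>0$,

$$\int_{t_1}^{t_2}|Z(t,x)|^2dt\le C_\eta\int_{t_1-d}^{t_2+d}|Z(t,x')|^2dt,\qquad d=\Big|\int_x^{x'}\max_j\frac1{v_j}\Big|.\tag{2.3}$$

Averaging over $x'$ yields the direct inequality

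$$\sup_{\eta\le x\le\ell}\int_0^T|Z(t,x)|^2dt\le C_{\eta,T}\sup_{t\in\mathbb R}\|Z(t)\|_{L^2}^2.\tag{2.4}$$

As usual, (2.4) makes the following observations bounded into $L^2(0,T)^2$:

- $y(\cdot,\ell)$, for the homogeneous condition (1.3) and data in $\mathcal H\times\mathcal V^*$;
- $Ny$, for the homogeneous condition (1.4) and data in $\mathcal V_0\times\mathcal H$.

By transposition, the control problems are well posed in $\mathcal V\times\mathcal H$ and $\mathcal H\times\mathcal V_0^*$, respectively.

A *smooth solution* is a solution of $y_{tt}+Ay=0$ with data in $D(A^\infty)^2$. It is *silent* on a time interval if $y(t,\ell)=0$ there. We define $T_*$ as the supremum of the lengths of intervals on which some nonzero smooth solution is silent.

**Proposition 2.1.** *For each of the conditions (1.3) and (1.4), approximate observability holds if $T>T_*$ and fails if $T<T_*$.*

*Proof.* Mollify in time a nonzero solution whose observation vanishes on $(0,T)$. On a slightly shorter interval, the result and all its time derivatives satisfy $y(t,\ell)=0$ and $Ny(t)=0$. There it coincides with a nonzero smooth solution, which is silent. Hence $T\le T_*$. Conversely, a smooth solution satisfies all the homogeneous boundary conditions, with zero observation, as long as it is silent. ∎

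### 2.3 The stationary system

The equation $(\lambda^2+\mathcal P)Y=0$ reads

$$w'=S/K-\psi,\qquad S'=\lambda^2w,\qquad\psi'=M/EI,\qquad M'=\lambda^2\psi+S.\tag{2.5}$$

Let $\mathcal S(\lambda)=\mathcal S(-\lambda)$ be the space of its solutions in $\mathcal V$. For any solution, $Z=(S/v_1,\lambda w,M/v_2,\lambda\psi)$ satisfies $Z'=(\lambda\Lambda+\Lambda_0)Z$. Therefore, with $d$ as in (2.3),

$$|Z(x)|\le C_\eta e^{d|\operatorname{Re}\lambda|}|Z(x')|,\qquad x,x'\in[\eta,\ell].\tag{2.6}$$

For $f\in\mathcal H$, let $h_f(t)$ be the trace of $\cos(t\sqrt A)f$ at $x=\ell$. Its $L^2$ norm on any unit interval is at most $C\|f\|$. Define the closed subspace

$$\mathcal N_\tau=\{f\in\mathcal H:\ h_f=0\text{ on }(-\tau,\tau)\}.$$

**Proposition 2.2.** *(i) If $\mathcal N_\tau=\{0\}$, then $T_*\le2\tau$.*

*(ii) If $f\in\mathcal N_\tau$, $|\operatorname{Re}\lambda|\ge1$ and $Y\in\mathcal S(\lambda)$, then*

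$$|(f,Y)|\le C\|f\|\,e^{-\tau|\operatorname{Re}\lambda|}\,|NY|.\tag{2.7}$$

*(iii) Suppose that, for every $\lambda$ in an open interval of positive numbers, $(f,Y)=0$ for two independent $Y\in\mathcal S(\lambda)$. Then $f=0$.*

*Proof.* If $y$ is silent on $(-\tau,\tau)$, so are the even parts of $y$ and $y_t$. Hence $y(0),y_t(0)\in\mathcal N_\tau$, which gives (i).

For $\operatorname{Re}\lambda>0$, apply (2.1) with $\varphi=\lambda(\lambda^2+A)^{-1}f$, the Laplace transform of $\cos(t\sqrt A)f$. We obtain

$$\lambda(f,Y)=NY\cdot\int_0^\infty e^{-\lambda t}h_f(t)\,dt,\qquad Y\in\mathcal S(\lambda).$$

This implies (ii).

For $\lambda>0$, the map $N$ is injective on $\mathcal S(\lambda)$, because $A\ge0$. In (iii), the Laplace transform of $h_f$ therefore vanishes on an interval, so $h_f=0$ on $\mathbb R$. Mollification and (2.3) give $f=0$. ∎

## 3 Special solutions of the stationary system

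We write $\theta=x\,d/dx$.

### 3.1 One supercritical stiffness

Assume (H1). We introduce unknowns $U,V$ and constants as in the following table. In both columns $w=\lambda^{-2}S'$.

| | $\alpha<2\le\beta$ | $\beta<2\le\alpha$ |
|---|---|---|
| $s_0$ | $0$ if $\alpha<1$, and $1$ otherwise | $\max\{1-\beta,0\}$ |
| $S$ | $x^{s_0}U$ | $k_1x^{\alpha+s_0}V$ |
| $\psi$ | $-\lambda^{-2}x^{s_0}V$ | $x^{s_0}U$ |
| $p,\ q$ | $1-\alpha/2,\ \ \beta/2-1$ | $1-\beta/2,\ \ \alpha/2-1$ |
| $\nu,\ r$ | $2s_0-1,\ \ 2$ | $\lvert1-\beta\rvert,\ \ 2p+\alpha$ |
| $a,\ b,\ c$ | $1/k_1,\ \ 1,\ \ k_2$ | $1/k_2,\ \ k_1/k_2,\ \ k_1$ |
| $m_1,\ m_2$ | $s_0,\ \ s_0+\beta-1$ | $\alpha+s_0-1,\ \ \alpha+s_0$ |

For $\lambda\ne0$, system (2.5) is equivalent to $S''=\lambda^2(S/K-\psi)$, $(EI\psi')'=\lambda^2\psi+S$. In both cases this becomes

$$\theta(\theta+\nu)U=a\lambda^2x^{2p}U+bx^rV,\tag{3.1}$$

$$V-c\lambda^{-2}x^{2q}(\theta+m_1)(\theta+m_2)V=U.\tag{3.2}$$

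We have $q\ge0$, $r\ge2p>0$, $2p+\nu>0$ and $0\le m_1<m_2$. The finite travel time is

$$T_0:=\min\{T_1,T_2\}=\sqrt a\,\ell^p/p.$$

Substitution in the table shows that $Y\in\mathcal V$ whenever

$$\sup_{0<x\le\ell}\big(|U|+|V|+x^{-2p}|\theta U|+x^q|\theta V|\big)<\infty.\tag{3.3}$$

Moreover, $\|Y\|_{\mathcal H}+|NY|$ is at most $C(1+|\lambda|^{-2})$ times this supremum.

We first invert the left-hand sides of (3.1) and (3.2). Suppose $q>0$ and put

$$z=\frac{\lambda x^{-q}}{q\sqrt c}.$$

Let $\mathcal B$ be the space of bounded continuous functions on $\{\operatorname{Im}z\ge0,\ z\ne0\}$ that are holomorphic in the interior, with the supremum norm. For $s\ge2p$ and $G\in\mathcal B$, set

$$F_sG(z)=\int_0^1\!\!\int_0^1G\big(z(\xi\eta)^{-q}\big)\,\xi^{s-1}\eta^{s+\nu-1}\,d\xi\,d\eta.$$

Then

$$\theta(\theta+\nu)(x^sF_sG)=x^sG,\qquad\|F_s\|\le\frac1{s(s+\nu)},\qquad|\theta(x^sF_sG)|\le\frac{x^s\|G\|}{s+\nu}.\tag{3.4}$$

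**Proposition 3.1.** *Let $q>0$. For $s\ge0$ there is an operator $R_s$ on $\mathcal B$, independent of $\lambda$, such that $V=x^sR_sG(z)$ solves (3.2) with $U=x^sG(z)$. With $C$ independent of $s$,*

$$\|R_s\|\le C(1+s),\qquad|\theta V|\le C(1+s)(1+|z|)\,x^s\|G\|.\tag{3.5}$$

*Proof.* Put $n_i=m_i/q$, $\sigma=s/q$, $\vartheta=z\,d/dz$ and $g=z^{-\sigma}G$. We must solve

$$u-z^{-2}(\vartheta-n_1)(\vartheta-n_2)u=g,$$

and we then set $R_sG=z^\sigma u$.

Let $n=(n_1+n_2-1)/2$. The homogeneous equation is solved by $z^{n+1/2}$ times the Macdonald function of order $(n_2-n_1)/2$ at $z$ or at $e^{-i\pi}z$. Suitable multiples $\phi_\pm$ of these solutions satisfy

$$\phi_\pm=z^ne^{\pm z}(1+O(1/z)),\qquad\phi_\pm'=\pm z^ne^{\pm z}(1+O(1/z))$$

for $\operatorname{Im}z\ge0$, $|z|\ge1$, and $\phi_-\phi_+'-\phi_-'\phi_+=2z^{2n}$. Define

$$u(z)=\frac{\phi_+(z)}2\int_{\Gamma_+}\phi_-\,g\,\zeta^{-2n}d\zeta-\frac{\phi_-(z)}2\int_{\Gamma_-}\phi_+\,g\,\zeta^{-2n}d\zeta,$$

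where $\Gamma_\pm$ is the ray $\zeta=z+te^{i(\pi/2\mp\eta)}$, $t\ge0$. This is a solution, and by Cauchy's theorem it does not depend on $\eta\in(0,1]$.

On $\Gamma_\pm$ we have $|\zeta|\ge|z|\cos\eta$ and $|e^{\pm(z-\zeta)}|=e^{-t\sin\eta}$. Taking $\eta=(1+\sigma)^{-1/2}$, we obtain for $|z|\ge2$

$$|u|+|u'|\le C\,\frac{(\cos\eta)^{-\sigma}}{\sin\eta}\,|z|^{-\sigma}\|G\|\le C(1+\sigma)^{1/2}|z|^{-\sigma}\|G\|.$$

For $|z|\le2$, integrate along the ray towards the origin with $t=\log(2/|z|)$. The equation is $(\partial_t+n_1)(\partial_t+n_2)u=z^2(u-g)$. The operator on the left has bounded fundamental solutions for $t\ge0$, and $|z|^2=4e^{-2t}$ is integrable. Gronwall's lemma gives $|u|+|\vartheta u|\le C(1+\sigma)^{1/2}|z|^{-\sigma}\|G\|$. Since $\theta=-q\vartheta$, (3.5) follows. ∎

If $q=0$, we take $\mathcal B=\mathbb C$ and

$$F_s=\frac1{s(s+\nu)},\qquad R_s=\frac{\lambda^2}{\lambda^2-\lambda_s^2},\qquad\lambda_s=\sqrt{c(s+m_1)(s+m_2)}.$$

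Let $\Sigma=\{2pj+rn:\ j,n\in\mathbb N_0\}$, which is a discrete set. The bound $|R_s|\le C(1+s)$ for $s\in\Sigma$ holds uniformly on $\operatorname{Im}\lambda\ge1$, where $|R_s|\le1+\lambda_s$. It also holds on every compact set avoiding the points $\pm\lambda_s$, $s\in\Sigma$.

In both cases put $G_{00}=1$ and, with $s=2pj+rn$,

$$G_{jn}=F_s\big(aG_{j-1,n}+bR_{s-r}G_{j,n-1}\big),$$

omitting terms with a negative index. Then

$$U=\sum_{j,n}\lambda^{2j}x^sG_{jn},\qquad V=\sum_{j,n}\lambda^{2j}x^sR_sG_{jn}\tag{3.6}$$

is a formal solution of (3.1)–(3.2).

**Proposition 3.2.** *The series (3.6) define $Y(\lambda)\in\mathcal S(\lambda)$, holomorphic in $\operatorname{Im}\lambda>0$, with $U\to1$ as $x\to0$. For every $\varepsilon>0$,*

$$\|Y(\lambda)\|_{\mathcal H}+|NY(\lambda)|\le C_\varepsilon e^{(T_0+\varepsilon)|\lambda|},\qquad\operatorname{Im}\lambda\ge1.\tag{3.7}$$

*This family of solutions extends continuously to $\mathbb R\setminus\{0\}$ if $q>0$, and holomorphically to $\mathbb C\setminus\{0,\pm\lambda_s:s\in\Sigma\}$ if $q=0$.*

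*Proof.* The norms $g_{jn}=\|G_{jn}\|$ satisfy

$$s(s+\nu)g_{jn}\le ag_{j-1,n}+C(1+s)g_{j,n-1}.$$

Let $e_{jn}=(1+\varepsilon)^{2j}a^jp^{-2j}\varepsilon^n/(2j)!$. Since $2pj\le s$,

$$ae_{j-1,n}+C(1+s)e_{j,n-1}\le\Big(\frac{s^2}{(1+\varepsilon)^2}+\frac{C(1+s)}\varepsilon\Big)e_{jn}.$$

The right-hand side is at most $s(s+\nu)e_{jn}$ for all but finitely many $(j,n)$. By induction, $g_{jn}\le C_\varepsilon e_{jn}$.

Take $\varepsilon\ell^r<1$. By the bounds on $F_s$ and $R_s$, the series converge absolutely in the norm (3.3), with sum at most

$$C_\varepsilon(1+|\lambda|)\sum_{j,n}(1+s)^2\,\frac{\big((1+\varepsilon)T_0|\lambda|\big)^{2j}}{(2j)!}\,(\varepsilon\ell^r)^n.$$

This gives (3.7). The convergence is locally uniform on the stated sets of $\lambda$, which gives the other assertions. ∎

The growth in (3.7) involves only the finite travel time. The next two propositions show that this one family nevertheless produces a second solution. This would be false for two uncoupled strings.

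**Proposition 3.3.** *Let $q>0$. Then $Y(\lambda)$ and $Y(-\lambda)$ are linearly independent for all $\lambda$ in some open interval of positive numbers.*

*Proof.* By continuity it suffices to find one such $\lambda$. Suppose there is none. Since $U\to1$ as $x\to0$, we then have $Y(\lambda)=Y(-\lambda)$ for all $\lambda>0$.

Using $\lambda^2=cq^2z^2x^{2q}$, regroup (3.6) as

$$U=\sum_dx^dP_d(z),\qquad V=\sum_dx^dQ_d(z),\qquad d=2(p+q)j+rn.$$

Each $P_d$ and $Q_d$ is a finite sum of terms $z^{2j}G(z)$ with $G\in\mathcal B$, and each pair $(x^dP_d,x^dQ_d)$ solves (3.2).

Fix $z>0$ and let $x\to0$. Comparing coefficients gives $P_d(z)=P_d(-z)$ and $Q_d(z)=Q_d(-z)$. The even extensions of these functions are holomorphic in $\mathbb C\setminus\{0\}$ by Morera's theorem, bounded near $0$, and of polynomial growth. Hence they are polynomials.

In particular $Q_0=R_01$ is constant, and (3.2) forces $Q_0=1$. Therefore $G_{10}$ and $G_{01}$ are positive constants. Let $d$ be the least positive exponent and take $\lambda=1$. Then $x^dP_d=\sum u_tx^t$ is a nonzero combination of $x^{2p}$ and $x^r$ with nonnegative coefficients, while $x^dQ_d=\sum c_tx^t$ is a finite sum of real powers. Equation (3.2) says

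$$c_t=u_t+c\,(t-2q+m_1)(t-2q+m_2)\,c_{t-2q}.$$

The least exponent $t_0$ is thus the same in both sums, and it is positive. By induction, $c_{t_0+2qi}>0$ for all $i\ge0$. This contradicts the finiteness of the sum. ∎

**Proposition 3.4.** *Let $q=0$. There is a holomorphic family $Y^0(\sigma)\in\mathcal S(\lambda_\sigma)$, $\operatorname{Re}\sigma\ge2$, such that:*

1. *$\|Y^0(\sigma)\|_{\mathcal H}\le C|\sigma|^Ce^{C\operatorname{Re}\sigma}$;*
2. *if $\sigma\in\Sigma$, the residue of $Y$ at $\lambda_\sigma$ is a nonzero multiple of $Y^0(\sigma)$;*
3. *if $\sigma$ is real and $\sigma\notin\Sigma$, then $Y(\lambda_\sigma)$ and $Y^0(\sigma)$ are independent.*

*Proof.* Series $U=\sum U_tx^t$ and $V=\sum V_tx^t$ solve (3.1)–(3.2) formally when

$$t(t+\nu)U_t=a\lambda^2U_{t-2p}+bV_{t-r},\qquad(\lambda^2-\lambda_t^2)V_t=\lambda^2U_t.\tag{3.8}$$

To define $Y^0(\sigma)$, take $\lambda=\lambda_\sigma$ and $t\in\sigma+\Sigma$, and start from $U_\sigma=0$, $V_\sigma=1$. For $t=\sigma+s$ with $0<s\in\Sigma$,

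$$|t(t+\nu)|\ge|\sigma|^2,\qquad|\lambda_\sigma^2-\lambda_t^2|=cs\,|2\sigma+s+m_1+m_2|\ge4cp|\sigma|.$$

Hence $e_s=|\sigma||U_{\sigma+s}|+|V_{\sigma+s}|$ satisfies $e_s\le C(e_{s-2p}+e_{s-r})$. So $e_s\le C_1^s$, uniformly in $\sigma$. The series converge on a fixed interval $]0,x_1]$, on which the expression in (3.3) is $O(|\sigma|)$. We continue the solution to $\ell$ by the differential equation. Since $\lambda_\sigma=\sqrt c\,\sigma+O(1)$, (2.6) gives assertion 1. Assertion 3 holds because $Y^0(\sigma)\neq0$ and its component $U$ tends to $0$ at $x=0$.

The coefficients of $Y(\lambda)$ satisfy (3.8) with $t\in\Sigma$ and $U_0=1$. Let $\sigma\in\Sigma$. At $\lambda=\lambda_\sigma$ we have $\lambda^2-\lambda_t^2>0$ for $t<\sigma$. By induction, $U_t$ is finite and positive there for all $t\in\Sigma$ with $t\le\sigma$. Thus $V_\sigma$ is the first singular coefficient, and it has a simple pole with nonzero residue. No later denominator vanishes at $\lambda_\sigma$. All poles are therefore simple, and the residues satisfy the recursion that defines $Y^0(\sigma)$. This proves assertion 2. ∎

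### 3.2 Two strongly degenerate stiffnesses

Assume (H2), so that $T_2<T_1<\infty$. In this subsection,

$$p=1-\frac\alpha2,\qquad z=\frac{\lambda x}{v_1(x)}=p\lambda\int_0^x\frac1{v_1},\qquad\kappa(x)=\frac{v_1(x)}{v_2(x)}\le\kappa(\ell)<1.$$

For $L\ge1$ and sufficiently large $r_L$, let

$$\Omega_L=\{\lambda:\ |\lambda|\ge r_L,\ |\operatorname{Re}\lambda|\le L\log|\lambda|\}.$$

We write $F\lesssim G$ if $F\le C_L|\lambda|^CG$ with an exponent $C$ *independent of $L$*. We also put $|Y|_\ell=|Y(\ell)|+|NY|$.

In the variables $X=(S,\ \lambda v_1w,\ M/x,\ \lambda v_2\psi/x)$, system (2.5) becomes

$$\theta X=(z\mathsf D+\mathsf B)X,\qquad
\mathsf D=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&0&\kappa\\0&0&\kappa&0\end{pmatrix},\quad
\mathsf B=\begin{pmatrix}0&0&0&0\\0&\frac\alpha2&0&-x^2\kappa\\1&0&-1&0\\0&0&0&\frac\beta2-1\end{pmatrix}.\tag{3.9}$$

Between two points $x<x'$, in either direction, its propagator has norm at most

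$$(x'/x)^C\exp\Big(|\operatorname{Re}\lambda|\int_x^{x'}\frac1{v_1}\Big).\tag{3.10}$$

The Wronskian

$$[Y,Y^\sharp]=Sw^\sharp+M\psi^\sharp-wS^\sharp-\psi M^\sharp=\frac{X_1X_2^\sharp-X_2X_1^\sharp+x^2\kappa(X_3X_4^\sharp-X_4X_3^\sharp)}{\lambda v_1}\tag{3.11}$$

of two solutions is independent of $x$. By (2.1) it vanishes on $\mathcal S(\lambda)\times\mathcal S(\lambda)$, so $\dim\mathcal S(\lambda)\le2$.

Define $x_\lambda$ by $|z(x_\lambda)|=1$, and let $\kappa_\lambda=\kappa(x_\lambda)$ and $\omega=\lambda/|\lambda|$. Both $x_\lambda$ and $\kappa_\lambda$ are constant multiples of negative powers of $|\lambda|$. The scaling

$$x=x_\lambda\xi,\quad w=x_\lambda\tilde w,\quad\psi=x_\lambda^2\kappa_\lambda\tilde\psi,\quad S=K(x_\lambda)\tilde S,\quad M=x_\lambda K(x_\lambda)\tilde M$$

gives $X=K(x_\lambda)\big(\tilde S,\ \omega\xi^{\alpha/2}\tilde w,\ \tilde M/\xi,\ \omega\xi^{\beta/2-1}\tilde\psi\big)$ and

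$$\tilde S'=\omega^2\tilde w,\quad\tilde M'=\tilde S+\kappa_\lambda\omega^2\tilde\psi,\quad\tilde w'=\xi^{-\alpha}\tilde S-x_\lambda^2\kappa_\lambda\tilde\psi,\quad\tilde\psi'=\kappa_\lambda\xi^{-\beta}\tilde M.\tag{3.12}$$

With $\tilde S(0)=\tilde M(0)=0$, this is a Volterra system for $(\tilde w,\tilde\psi)$. Since $\xi^{1-\alpha}$ and $\xi^{1-\beta}$ are integrable at $0$, successive approximation converges on bounded intervals, uniformly for bounded parameters. The resulting solutions of (2.5) lie in $\mathcal V$. Hence $Y\mapsto Y(0)$ is an isomorphism of $\mathcal S(\lambda)$ onto $\mathbb C^2$. The same iteration applied to (2.5) shows that its inverse is holomorphic in $\lambda$. Together with (3.10), we obtain

$$|Y(0)|\lesssim\|Y\|_{L^2(0,x_\lambda)},\qquad\|Y\|_{\mathcal H}+|Y|_\ell\lesssim e^{T_1|\operatorname{Re}\lambda|}|Y(0)|,\qquad Y\in\mathcal S(\lambda).\tag{3.13}$$

The next result expresses that the damaged end converts one family into the other with at most polynomial loss.

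**Proposition 3.5.** *For every $L$ there are solutions $W_\pm$ of (2.5) on $]0,\ell]$, holomorphic in $\lambda\ne0$, such that for $\lambda\in\Omega_L$ and $Y\in\mathcal S(\lambda)$:*

1. *$|W_\pm|_\ell\lesssim e^{\pm T_1\operatorname{Re}\lambda}$;*
2. *$|Y(0)|\lesssim|[W_+,Y]|+|[W_-,Y]|\lesssim|Y(0)|$;*
3. *if $[W_\mp,Y]=0$ and $\pm\operatorname{Re}\lambda\ge0$, then $|Y|_\ell\lesssim e^{T_2|\operatorname{Re}\lambda|}|Y(0)|$;*
4. *if $|\operatorname{Re}\lambda|\ge1$, then $|Y|_\ell+e^{T_2|\operatorname{Re}\lambda|}|Y(0)|\lesssim|NY|$.*

*Proof. Assertion 1.* Let $e_\pm=(1,\pm1,0,0)$. We construct solutions of (3.9) of the form

$$X_\pm=x^{\alpha/4}e^{\pm z/p}\Big(\sum_{n=0}^{n_0}a_n^\pm(x)z^{-n}+O(|z|^{-n_0/2})\Big),\qquad x_\lambda\le x\le\ell,\tag{3.14}$$

with $a_0^\pm=e_\pm$ and $n_0\ge3/p$ large. The coefficients must satisfy

$$(\mathsf D\mp1)a_{n+1}^\pm=(\theta+\alpha/4-np-\mathsf B)a_n^\pm.$$

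The matrix $\mathsf D\mp1$ is uniformly invertible on $e_\pm^\perp$, so the right-hand side has to be orthogonal to $e_\pm$. This holds for $n=0$. For $n\ge1$ it is an equation $(\theta-np)c_n=g_n$ for the $e_\pm$-component of $a_n^\pm$, with $g_n$ already known. We take

$$c_n(x)=-x^{np}\int_x^\ell t^{-np-1}g_n(t)\,dt.$$

By induction, all $\theta^ka_n^\pm$ are continuous on $[0,\ell]$.

Let $X_\pm$ be the exact solution that agrees with the finite sum at $x=\ell$. The finite sum solves (3.9) up to $x^{\alpha/4}e^{\pm z/p}O(|z|^{-n_0})$. For $\lambda\in\Omega_L$, $|z|\ge1$ and $t=\int_0^xv_1^{-1}$,

$$\frac{|\operatorname{Re}z|}p\le Lt\log|\lambda|=Lt\log|z|+Lt\log\frac1{pt}\le LT_1\log|z|+C_L.$$

By Duhamel's formula and (3.10), the remainder in (3.14) is at most

$$C_L\int_x^\ell(x'/x)^C\,|z(x')|^{2LT_1-n_0}\,\frac{dx'}{x'}.$$

As $|z(x')|=|z(x)|(x'/x)^p$, this is $O(|z(x)|^{-n_0/2})$ for large $n_0$. Let $W_\pm$ correspond to $X_\pm$. Assertion 1 follows.

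*Assertion 2.* The upper bound follows by evaluating (3.11) at $x_\lambda$. For the lower bound, consider four solutions of (3.12): the two regular ones with $(\tilde w,\tilde\psi)(0)=(1,0)$ and $(0,1)$, and the two given by $X=K(x_\lambda)x_\lambda^{-\alpha/4}X_\pm$. Their values at $\xi=1$ are bounded. We claim that their determinant stays away from $0$ as $|\lambda|\to\infty$ in $\Omega_L$.

Otherwise, along a sequence, $\omega^2\to-1$ and they converge to linearly dependent solutions of

$$\tilde S''=-\xi^{-\alpha}\tilde S,\qquad\tilde w=-\tilde S',\qquad\tilde M'=\tilde S,\qquad\tilde\psi'=0.$$

Put $t=\xi^p/p$ and $\varkappa=1/(2-\alpha)$. The regular solutions of this system are

$$\tilde S=c_1\xi^{1/2}J_\varkappa(t),\qquad\tilde M=c_1C\int_0^ts^{3\varkappa-1}J_\varkappa(s)\,ds,\qquad\tilde\psi=c_2,$$

with $C>0$. Call a function *oscillatory* if it is a finite combination of terms $t^\sigma e^{\pm it}$, up to $o(1)$ as $t\to\infty$. A nonzero constant is not oscillatory. Weber's integral [15, §13.24], continued analytically in the exponent by integrating the expansion of $J_\varkappa$ by parts, gives

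$$\int_0^ts^{3\varkappa-1}J_\varkappa(s)\,ds=\frac{2^{3\varkappa-1}\Gamma(2\varkappa)}{\Gamma(1-\varkappa)}+\text{oscillatory}.$$

The constant is nonzero because $\varkappa\notin\mathbb N$.

By (3.14) and $pn_0\ge3$, the components $\tilde M$ of the other two limits are oscillatory. Any linear relation therefore has $c_1=0$. The components $\tilde S$ of those two limits are independent, again by (3.14), so their coefficients vanish. Then $c_2=0$ as well, which proves the claim.

Since the Wronskian vanishes on $\mathcal S(\lambda)$, the determinant of the map $Y(0)\mapsto([W_+,Y],[W_-,Y])$ equals, up to sign, the determinant of the Cauchy data $(w,\psi,S,M)$ of $W_+$, $W_-$ and the two solutions with $Y(0)=(1,0),(0,1)$. Undoing the scaling costs a fixed power of $|\lambda|$. Cramer's rule now gives the lower bound.

*Assertion 3.* By (3.11) and (3.14), $[W_\mp,Y]=0$ implies $|X\cdot e_\pm|\le C_L|X|/|z|$. For $\pm\operatorname{Re}\lambda\ge0$, (3.9) then gives

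$$\theta|X|\le\big(\kappa|\operatorname{Re}z|+C_L|z|^{-1}+C\big)|X|.$$

We integrate from $x_\lambda$ to $\ell$, using $\kappa z/x=\lambda/v_2$ and $\int_{x_\lambda}^\ell|z|^{-1}dx/x\le1/p$.

*Assertion 4.* We may assume $\operatorname{Re}\lambda\ge1$. With $Z$ as in (2.6),

$$\mathcal F(x):=\operatorname{Re}\big(\bar\lambda(S\bar w+M\bar\psi)\big)(x)=\operatorname{Re}\lambda\int_0^x|Z|^2.$$

Since $\mathcal F\le v_2|Z|^2/2$, we have $\mathcal F'\ge2\operatorname{Re}\lambda\,\mathcal F/v_2$. Integrating from $x_\lambda$ and using (3.13) gives $e^{2T_2\operatorname{Re}\lambda}|Y(0)|^2\lesssim\mathcal F(\ell)$. Finally, the trace inequality gives $|Y(\ell)|^2\le C\mathcal F(\ell)$, while $\mathcal F(\ell)\le|\lambda||NY||Y(\ell)|$. Hence $\mathcal F(\ell)\lesssim|NY|^2$. ∎

## 4 Observability

### 4.1 One supercritical stiffness

We use two classical uniqueness theorems [14]. By Carlson's theorem, a holomorphic function of exponential type in a closed half-plane vanishes identically if it decays exponentially along the boundary line. By Blaschke's condition, a bounded holomorphic function in a right half-plane vanishes identically if it vanishes on an infinite real arithmetic progression.

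**Proposition 4.1.** *Under (H1), $T_*\le2\min\{T_1,T_2\}$.*

*Proof.* Let $\tau>T_0$, $f\in\mathcal N_\tau$ and $\Phi(\lambda)=(f,Y(\lambda))$. By (3.7), $\Phi$ has exponential type in $\operatorname{Im}\lambda\ge1$. By (2.7) and (3.7),

$$|\Phi(t+i)|\le C_\varepsilon e^{-(\tau-T_0-\varepsilon)|t|},\qquad t\in\mathbb R.$$

Carlson's theorem gives $\Phi\equiv0$.

If $q>0$, continuity gives $(f,Y(\lambda))=(f,Y(-\lambda))=0$ for $\lambda>0$. Propositions 3.3 and 2.2(iii) yield $f=0$.

If $q=0$, all residues of $\Phi$ vanish. By Proposition 3.4, the bounded holomorphic function $\sigma^{-C}e^{-C\sigma}(f,Y^0(\sigma))$ vanishes at all points $2pj\ge2$, hence identically. For real $\sigma\ge2$ outside $\Sigma$, both $Y(\lambda_\sigma)$ and $Y^0(\sigma)$ are thus annihilated by $f$. Again $f=0$.

Proposition 2.2(i) completes the proof. ∎

The graphs of $v_1$ and $v_2$ may cross. A signal can then traverse the beam in less time than $\min\{T_1,T_2\}$, so the converse needs more than finite speed of propagation.

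**Proposition 4.2.** *If $\alpha\ne\beta$, then $T_*\ge2\min\{T_1,T_2\}$.*

*Proof.* Let $d_ju=v_ju'$ with domain $\mathcal V_j$. On $L^2(0,\ell)^4$ define the skew-adjoint operators

$$\mathcal A_0Z=(d_1Z_2,-d_1^*Z_1,d_2Z_4,-d_2^*Z_3),\qquad\mathcal AZ=\mathcal A_0Z+(v_1Z_4,0,0,-v_1Z_1).$$

The group $e^{t\mathcal A}$ solves (2.2) with Neumann conditions at $\ell$. Let $\mathcal O$ and $\mathcal O_0$ map initial data to $(Z_2,Z_4)(\cdot,\ell)\in L^2(0,T)^2$ for the two groups. They are bounded by (2.4) and its uncoupled version.

*The difference $\mathcal O-\mathcal O_0$ is compact.* Let $z_n\rightharpoonup0$, and let $g_n$ be bounded in $L^2(0,T)^2$ and extended by zero. We may take both real. Put $Z^n(t)=e^{t\mathcal A}z_n$ and $\tilde Z^n(t)=\mathcal O_0^*\,g_n(t+\cdot)$. The latter is bounded in $L^\infty(0,T;L^2)$ and solves the uncoupled equations in the interior. Duhamel's formula gives

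$$\langle(\mathcal O-\mathcal O_0)z_n,g_n\rangle=\int_0^T\!\!\int_0^\ell v_1\big(Z_4^n\tilde Z_1^n-Z_1^n\tilde Z_4^n\big)\,dx\,dt.\tag{4.1}$$

For both sequences, $(\partial_t\mp v_1\partial_x)(Z_1\pm Z_2)$ and $(\partial_t\mp v_2\partial_x)(Z_3\pm Z_4)$ are bounded in $L^2_{loc}$. The vector fields of the two families are transversal where $v_1\ne v_2$, which excludes at most one point $x_*$. By the div–curl lemma [11], the integrand of (4.1) tends to $0$ in distributions away from $x=x_*$.

It remains to see that thin strips contribute uniformly little. Near $t=0$ and $t=T$ this follows from the $L^\infty L^2$ bounds. Near $x=x_*$ and $x=\ell$ it follows from (2.4) for $Z^n$. Near $x=0$ it follows from $v_1(0)=0$ if $\alpha>0$. If $\alpha=0$, the first two components solve a constant-coefficient wave system with a source bounded in $L^2$. Then $Z_1^n(\cdot,x)$ and $\tilde Z_1^n(\cdot,x)$ are bounded in $L^2(0,T)$ uniformly in $x$, which suffices. Hence (4.1) tends to $0$.

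*The operator $\mathcal O_0$ is onto if $T<2\min\{T_1,T_2\}$.* Prescribe its output, and solve each uncoupled system sideways in the characteristic triangle with base $(0,T)\times\{\ell\}$. The triangle stays away from $x=0$. The trace at $t=T/2$, extended by zero, is an $L^2$ state whose evolution has the prescribed output.

For such $T$, the range of $\mathcal O$ therefore has finite codimension. Given $T'<T$, it contains a nonzero function vanishing on $(0,T')$. Mollify the corresponding $Z$ in time. Differentiating (2.2) shows that $y=(Z_2,Z_4)$ is a smooth solution. It is nonzero, and silent on an interval of length arbitrarily close to $T'$. ∎

### 4.2 Two strongly degenerate stiffnesses

Let $\phi$ be holomorphic and polynomially bounded on $\Omega_L$, and let $\varepsilon>0$. The Phragmén–Lindelöf principle, applied to $\lambda^{\varepsilon L-C}\phi$ on each component, gives

$$|\phi|\lesssim e^{-\varepsilon|\operatorname{Re}\lambda|}\ \text{ on }\partial\Omega_L\quad\Longrightarrow\quad|\phi|\lesssim|\lambda|^{-\varepsilon L}\ \text{ in }\Omega_L.\tag{4.2}$$

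We put $t_0=(T_1-T_2)/2$ and $\tau_0=(T_1+T_2)/2$, so that $T_2+t_0=T_1-t_0=\tau_0$.

**Proposition 4.3.** *Under (H2), $T_*\le T_1+T_2$.*

*Proof.* Let $\tau=\tau_0+\varepsilon$ and $f\in\mathcal N_\tau$. By Proposition 3.5(2), the conditions $[W_\pm,\Psi_\pm]=1$ and $[W_\mp,\Psi_\pm]=0$ define a holomorphic basis $\Psi_\pm$ of $\mathcal S(\lambda)$ on $\Omega_L$, with $|\Psi_\pm(0)|\lesssim1$. From (2.7), Proposition 3.5(3) and (3.13),

$$|(f,\Psi_\pm)|\lesssim\begin{cases}e^{(T_2-\tau)|\operatorname{Re}\lambda|},&\pm\operatorname{Re}\lambda\ge1,\\ e^{(T_1-\tau)|\operatorname{Re}\lambda|},&\pm\operatorname{Re}\lambda\le-1.\end{cases}$$

Thus (4.2) applies to $e^{\pm\lambda t_0}(f,\Psi_\pm)$. Every $Y\in\mathcal S(\lambda)$ equals $[W_+,Y]\Psi_++[W_-,Y]\Psi_-$. For imaginary $\lambda\in\Omega_L$ we obtain

$$|(f,Y)|\lesssim|\lambda|^{-\varepsilon L}|Y(0)|\lesssim|\lambda|^{-\varepsilon L}\|Y\|_{\mathcal H}.$$

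By min–max comparison with the Bessel operators $-(Ku')'$ and $-(EIu')'$, the operator $A$ has compact resolvent and its $n$th eigenvalue grows like $n^2$. Apply the last estimate to its eigenfunctions. Since $L$ is arbitrary, $f\in D(A^\infty)$.

The closed subspace $\mathcal N_\tau\subset\mathcal H$ thus lies in $D(A)$, and so it is finite-dimensional. It is invariant under $A$, because $h_{Af}=-h_f''$. If it were nonzero, it would contain an eigenfunction with $Y(\ell)=NY=0$, contradicting uniqueness for (2.5). ∎

**Proposition 4.4.** *Under (H2), $T_*\ge T_1+T_2$.*

*Proof.* Let $\tau=\tau_0-\varepsilon>0$. For $g\in C_c^\infty(-\tau,\tau)^2$, let $y$ solve (1.1) with $Ny=g$ and $y=0$ for $t\le-\tau$. Put $\mathcal Tg=(y,y_t)(\tau)\in D(A^\infty)^2$. We claim that, for some $m$,

$$\|g\|_{H^1}\le C\big(\|g\|_{L^2}+\|\mathcal Tg\|_{D(A^m)^2}\big).\tag{4.3}$$

Normalize the bracket to $1$. All constants below are independent of $g$.

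Choose a smooth $\chi$ equal to $1$ for $t\le\tau$ and to $0$ for $t\ge\tau+1$. Let $u$, $\hat g$ and $\hat r$ be the two-sided Laplace transforms of $\chi y$, $g$ and $r=2\chi'y_t+\chi''y$. Then $(\lambda^2+\mathcal P)u=\hat r$ and $Nu=\hat g$. Moreover,

$$|\hat g|\le Ce^{\tau|\operatorname{Re}\lambda|},\qquad|u|_\ell+|\lambda|^m\|\hat r\|_{\mathcal H}\le C_me^{(\tau+1)|\operatorname{Re}\lambda|}.$$

For $|\operatorname{Re}\lambda|\ge1$, write $u=Y+E$ with $E=(\lambda^2+A)^{-1}\hat r$. Then $Y\in\mathcal S(\lambda)$, $NY=\hat g$ and $|E|_\ell\le C\|\hat r\|_{\mathcal H}$.

The functions $\phi_\pm=e^{\mp\lambda t_0}[W_\pm,u](\ell)$ are holomorphic and polynomially bounded on $\Omega_L$. If $m$ is large in terms of $L$, the contribution of $E$ to them is $\lesssim|\lambda|^{-\varepsilon L}$. Assertions 1, 2 and 4 of Proposition 3.5 give

$$|[W_\pm,Y]|\lesssim\begin{cases}e^{(\tau-T_2)|\operatorname{Re}\lambda|},&\pm\operatorname{Re}\lambda\ge1,\\ e^{(\tau-T_1)|\operatorname{Re}\lambda|},&\pm\operatorname{Re}\lambda\le-1.\end{cases}$$

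So (4.2) applies to $\phi_\pm$. On the part of the line $\operatorname{Re}\lambda=1$ in $\Omega_L$, (3.13) and Proposition 3.5(2) now yield

$$|\hat g|\le|Y|_\ell\lesssim|[W_+,Y]|+|[W_-,Y]|\lesssim|\lambda|^{-\varepsilon L}.$$

For large $L$, Plancherel's theorem gives (4.3).

Since $H^1(-\tau,\tau)\subset L^2(-\tau,\tau)$ is compact, (4.3) implies

$$\|g\|_{L^2}\le C\big(\|\mathcal Tg\|_{D(A^m)^2}+\|\Pi g\|_{L^2}\big)$$

for some finite-rank orthogonal projection $\Pi$. By the Hahn–Banach theorem, the range of the transpose of $\mathcal T$ contains a subspace of finite codimension in $L^2(-\tau,\tau)^2$.

For free solutions $\varphi$ of the Neumann problem, (2.1) gives

$$\int g(t)\cdot\varphi(t,\ell)\,dt=(y_t(\tau),\varphi(\tau))-(y(\tau),\varphi_t(\tau)).$$

That range therefore consists of the distributional traces of free solutions with data in the dual of $D(A^m)^2$. For any $\tau'<\tau$, one such trace is nonzero and vanishes on $(-\tau',\tau')$. Mollifying the solution in time shows that $T_*\ge2\tau'$. ∎

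### 4.3 The observability time

**Theorem 4.5.** *Assume (1.2). System (1.1) with homogeneous Dirichlet, Robin or Neumann conditions at $x=\ell$ is approximately observable for $T>T_*$ and is not for $T<T_*$. Moreover:*

1. *$T_*<\infty$ if and only if $\min\{\mu_K,\mu_{EI}\}<2$;*
2. *under (H1), $T_*=2\min\{T_1,T_2\}$;*
3. *under (H2), $T_*=T_1+T_2$.*

*Proof.* The first statement is Proposition 2.1. Assertions 2 and 3 are Propositions 4.1–4.4. If both exponents are less than $2$, then (2.3) gives $T_*\le2\int_0^\ell\max_jv_j^{-1}<\infty$. If both are at least $2$, then $\max_jv_j\le Cx$. By finite speed of propagation, smooth data compactly supported in $(0,\eta)$ are silent for a time $C^{-1}\log(\ell/\eta)$. Hence $T_*=\infty$. ∎

**Remark 4.6.** Under (H1), this uniqueness cannot be upgraded to an observability inequality in the energy norm for the Neumann problem. For any $T$, initial velocities of the supercritical family supported near $x=0$ lie in $\ker\mathcal O_0$. By the proof of Proposition 4.2, $\mathcal O$ is compact on this infinite-dimensional space.

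## 5 Controllability

By transposition, the adjoint of the map from controls to final states is the observation operator of Section 2.2, up to time reversal. The reachable set is dense precisely when that operator is injective. Theorem 4.5 therefore gives the following result, stated in the original physical constants.

**Theorem 5.1.** *Assume (1.2). Consider (1.1) with $f_1,f_2\in L^2(0,T)$, either with (1.3) in $\mathcal V\times\mathcal H$ or with (1.4) in $\mathcal H\times\mathcal V_0^*$. The system is approximately controllable in some finite time if and only if $\min\{\mu_K,\mu_{EI}\}<2$. It is approximately controllable for $T>T_*$ and is not for $T<T_*$, where*

$$T_*=\begin{cases}
\dfrac{4}{2-\mu_K}\sqrt{\dfrac{\rho}{k_1}}\;\ell^{1-\mu_K/2}&\text{if }\mu_K<2\le\mu_{EI},\\[3mm]
\dfrac{4}{2-\mu_{EI}}\sqrt{\dfrac{I_\rho}{k_2}}\;\ell^{1-\mu_{EI}/2}&\text{if }\mu_{EI}<2\le\mu_K,\\[3mm]
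T_1+T_2&\text{under (H2)}.
\end{cases}$$

**Example 5.2.** Let $\ell=\rho=I_\rho=1$, $EI(x)=4x$ and $K(x)=x^\mu$. Then $T_2=1$, and

$$T_*=1+\frac2{2-\mu}\quad\text{for }\mu\in(1,2)\setminus\Big\{\frac32,\frac53,\frac74,\dots\Big\},\qquad T_*=2\quad\text{for all }\mu\ge2.$$

Each supercritical beam in this family is approximately controllable sooner than any of the listed subcritical ones.

**Remark 5.3.** For finite-time controllability, the power laws are needed only near the damaged end. Suppose that $K$ and $EI$ are positive and $C^1$ on $]0,\ell]$, and satisfy (1.2) and (H1) on some $]0,x_0]$. Estimate (2.3) transports vanishing Cauchy data from $\ell$ to $x_0$, and Theorem 4.5 applies on $(0,x_0)$. Approximate controllability follows for

$$T>2\int_{x_0}^\ell\max_j\frac1{v_j}\,dx+2\min_j\int_0^{x_0}\frac{dx}{v_j}.$$

**Remark 5.4.** We have not decided the endpoint $T=T_*$, nor computed $T_*$ for two subcritical exponents outside (H2). It also remains open whether the result under (H1) persists for coefficients that are only asymptotic to powers at $x=0$.
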